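# Near-optimal objective and constraint complexity for strongly convex finite sums with many nonsmooth functional constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the minimization of a smooth, strongly convex average of $N$ functions under $m$ nonsmooth convex constraints that are evaluated one at a time. The unified stochastic gradient projection method of Singh and Necoara reaches mean squared error $\varepsilon$ with order $\theta/\varepsilon$ component gradients and constraint queries, where $\theta$ is the regularity constant of the constraints. We give a method that needs only $O((N+\sqrt{N\kappa})\log(1/\varepsilon))$ component gradients, where $\kappa$ is the condition number. In the same run it makes $O(K)+\tilde O(m(K^{1/3}+\sqrt\kappa))$ constraint queries, where $K\propto1/\varepsilon$ involves a Lagrange multiplier bound in place of $\theta$. Under Slater's condition, $m$ can be replaced by $\theta$. A lower bound shows that the resulting query count is optimal up to logarithms when $K\ge\kappa^{3/2}$, and that no method drawing each constraint uniformly can attain it.**

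## I. Introduction

Estimation and control under many side conditions lead to problems of the form

$$f^*=\min_{x\in\mathcal Y\subseteq\mathbb R^n} f(x):=\frac1N\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad h_j(x)\le0,\quad j\in[m].\tag{1}$$

Here the $f_i$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and the $h_j$ are convex and $B_h$-Lipschitz. We seek $\hat x$ with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ and count two costs. One is the number of component gradients $\nabla f_i$. The other is the number of *constraint queries*, each returning the value and a subgradient of one $h_j$ at one point.

Building on [3], [4], Singh and Necoara [1] alternate a stochastic gradient step from the framework of [2] with a Polyak step on a uniformly drawn constraint. Their main result [1, Theorem 4.4] shows that this method, U-SGP, has squared error $O(1/k)$ and squared infeasibility $O(1/k^2)$. With the constants of their recursion (17), both costs have leading order

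$$\frac{\bar D+\theta G^2}{\mu^2\varepsilon}.\tag{2}$$

Here $\bar D$ is the residual noise of the estimator, $G$ bounds $\|\nabla f(x^*)\|$, and the regularity constant $\theta$ can grow linearly with $m$. The term $\theta G^2$ is not displayed in their final statement, but it is present in their proof, and variance reduction does not remove it.

Chakraborty and Nedić [5] prove geometric convergence to a prescribed tolerance, with a stepsize that shrinks with that tolerance. The variance reduced methods of [6], [7], [8] require smooth constraints. Among them, Lu and Xiao [7] obtain a logarithmic number of objective gradients with $O(1/\varepsilon)$ evaluations of the whole constraint Jacobian. Adaptive constraint sampling appears in [10] and, earlier, in [9], which already moves the polynomial dependence on $m$ to lower order terms.

The closest results for nonsmooth functions are those of Carmon et al. [11] and Asi et al. [12]. They show that minimizing a maximum of $m$ Lipschitz convex functions to accuracy $\epsilon$ in value takes $\tilde\Theta(m\epsilon^{-2/3}+\epsilon^{-2})$ queries. Applied to an exact penalty for (1), that method uses polynomially many objective gradients and repeatedly evaluates all $m$ constraints.

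*Contributions:* Let $\kappa=L/\mu$, let $\Lambda$ be an $\ell_1$ bound on Lagrange multipliers, and put

$$K=\frac{B_h^2\Lambda^2}{\mu^2\varepsilon}.$$

Our method has three modes of access to the constraints, denoted U, F and S. Theorems 4.6 and 5.1 give the following orders.

| | Component gradients | Constraint queries |
|---|---|---|
| U-SGP [1], variance reduced | $\theta G^2/(\mu^2\varepsilon)$ | $\theta G^2/(\mu^2\varepsilon)$ |
| Mode U | $(N+\sqrt{N\kappa})\log\frac1\varepsilon$ | $\theta G^2/(\mu^2\varepsilon)+\tilde O(\sqrt\kappa)$ |
| Mode F | same as U | $K+\tilde O(m(K^{1/3}+\sqrt\kappa))$ |
| Mode S (Slater) | same as U | $K+\tilde O(\theta(K^{1/3}+\sqrt\kappa))$ |
| Lower bound, any method | | $K+\min\{m,\theta\}K^{1/3}$ |
| Lower bound, uniform sampling | | $\min\{m,\theta\}K$ |

Modes U and F need no assumption beyond those of [1], and in mode F one can always take $K\le\theta G^2/(\mu^2\varepsilon)$. All the gradient estimators of [1] can also be used, with the same constraint costs.

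The main new step is to charge the passes over the constraints to the Lyapunov function of the outer method. This is why $K^{1/3}$ and $\sqrt\kappa$ add instead of multiplying. The leading term $K$ carries no logarithm, and a subsampling lemma removes the dependence on $m$.

Several ingredients are borrowed. Softmax smoothing with rejection sampling in a small ball, and the hidden chain in the lower bound, come from [11], [12]. We also use gradient sliding [13], [14], Katyusha momentum [15], [16], accelerated proximal point and stochastic approximation steps [17], [18], and a sampled quadratic penalty as in [19].

*Content:* Section II states the assumptions and the outer algorithm. Section III gives its particular forms, Section IV proves the upper bounds, and Section V proves the lower bounds.

## II. Preliminaries

We write $\mathcal X$ for the feasible set of (1), $\Pi_{\mathcal Y}$ for the projection onto $\mathcal Y$, and $\mathcal N_{\mathcal X},\mathcal N_{\mathcal Y}$ for the normal cones at the solution $x^*$. A subgradient of $h_j$ is denoted by $\nabla h_j$, and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Every convex $L$-smooth function $F$ satisfies

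$$\|\nabla F(x)-\nabla F(y)\|^2\le2LD_F(x,y).\tag{3}$$

The symbols $O$ and $\Omega$ hide absolute constants only in the theorems and proofs, and $\tilde O$ also hides logarithms.

### A. Assumptions

The set $\mathcal Y$ is closed, convex and easy to project onto, and $\mathcal X\ne\emptyset$.

**Assumption 2.1:** Each $f_i$ is convex and $L$-smooth on $\mathbb R^n$, and $f$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 2.2:** Each $h_j$ is convex and $B_h$-Lipschitz on $\mathbb R^n$.

**Assumption 2.3:** For all $x\in\mathcal Y$, $\ \mathrm{dist}^2(x,\mathcal X)\le\frac cm\sum_{j=1}^m(h_j(x))_+^2$.

We put $\theta=cB_h^2$, enlarging $c$ if necessary so that $\theta\ge1$. We fix $x_0\in\mathcal Y$ and positive bounds $G\ge\|\nabla f(x^*)\|$ and $R\ge\|x_0-x^*\|$.

A *multiplier* is a vector $\lambda\in\mathbb R^m_+$ such that $\lambda_jh_j(x^*)=0$ for all $j$ and $x^*$ minimizes $f+\sum_j\lambda_jh_j$ over $\mathcal Y$. By Lemma 4.1 below, some multiplier has $\|\lambda\|_1\le\sqrt c\,G$.

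*Slater's condition* asks for $\tilde x\in\mathcal Y$ with $\max_jh_j(\tilde x)<0$. Under it, every multiplier satisfies $\|\lambda\|_1\le(f(\tilde x)-f^*)/|\max_jh_j(\tilde x)|$.

### B. Unified accelerated constraint sliding algorithm

Set

$$\tau=\frac1{2\sqrt\kappa},\qquad\gamma=\frac\tau{20},\qquad\delta_k=(1-\gamma)^k\delta_0,\qquad\mathcal L_0=\ln\frac{80\delta_0}{\mu\varepsilon},$$

where $\delta_0\ge\mu\varepsilon$ is specified in (12). Let $\bar k$ be the first index with $\delta_{\bar k}\le\mu\varepsilon/80$. Then

$$\frac1L=\frac{4\tau^2}\mu,\qquad\bar k=O(\sqrt\kappa\,\mathcal L_0),\qquad\sum_{k<\bar k}\frac\tau{\delta_k}\le\frac{1600}{\mu\varepsilon}.\tag{4}$$

**Algorithm 1 (U-ACS).** Choose $p\in[0,\frac12]$ and an integer $t_f\ge0$. Set $z_0=\omega_0=x_0$. For $k=0,\dots,\bar k-1$:

1. Set $\bar x_k=(1-\tau-p)x_k+p\omega_k$ and $y_k=\dfrac{\bar x_k+\tau(1-\tau/2)z_k}{1-\tau^2/2}$.
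2. Draw an estimate $g_k$ of $\nabla f(y_k)$.
3. Set $(x_{k+1},x'_{k+1})=\mathrm{Prox}(y_k,g_k,\delta_k)$.
4. Set $z_{k+1}=\Pi_{\mathcal Y}\big((x'_{k+1}-\bar x_k)/\tau\big)$.
5. Set $\omega_{k+1}=x_k$ with probability $p+\tau/2$, and $\omega_{k+1}=\omega_k$ otherwise.

Starting from $x_{\bar k}$, make $t_f$ Polyak steps

$$x\leftarrow\Pi_{\mathcal Y}\Big(x-\frac{(h_j(x))_+}{\|\nabla h_j(x)\|^2}\nabla h_j(x)\Big),$$

with $j$ uniform in $[m]$ and $0/0=0$. Return the result $\hat x$.

The routine Prox, given in Section III, does not access $f$. Its first output lies in $\mathcal Y$, so $x_k,y_k,z_k,\omega_k\in\mathcal Y$. Let $\mathbb E_k$ denote expectation given everything drawn before iteration $k$.

**Assumption 2.4:** We have $\mathbb E_kg_k=\nabla f(y_k)$, and there are adapted variables $V_k\ge0$, with $V_0$ deterministic, such that

$$\mathbb E_k\Big[\frac{\|g_k-\nabla f(y_k)\|^2}{2L}+V_{k+1}\Big]\le\Big(1-\frac\tau2\Big)V_k+pD_f(\omega_k,y_k)+\frac\tau2D_f(x^*,y_k)+\tau\delta_k.\tag{5}$$

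This is a condition on the estimator, and the next section shows that it can always be met.

## III. Forms of the U-ACS algorithm

### A. Gradient estimators

The expected costs below follow from (4).

*Loopless SVRG.* Take $b=2\lceil\sqrt N\rceil$, $p=1/b$ and

$$g_k=\nabla f(\omega_k)+\frac1b\sum_{t=1}^b\big(\nabla f_{i_t}(y_k)-\nabla f_{i_t}(\omega_k)\big),$$

with independent uniform indices. By (3), the variance is at most $2LpD_f(\omega_k,y_k)$, so (5) holds with $V_k=0$. The number of component gradients is

$$N+\bar k\big(2b+(p+\tau/2)N\big)=O\big((N+\sqrt{N\kappa})\mathcal L_0\big).\tag{6}$$

*SGD.* Let $\sigma_*^2=\frac1N\sum_i\|\nabla f_i(x^*)\|^2$, and average $b_k=\lceil4/\tau+\sigma_*^2/(L\tau\delta_k)\rceil$ independent component gradients at $y_k$. By (3), the variance is at most $(4LD_f(x^*,y_k)+2\sigma_*^2)/b_k$. Thus (5) holds with $p=0$ and $V_k=0$, at cost $O(\kappa\mathcal L_0+\sigma_*^2/(\mu^2\varepsilon))$.

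*The general class of [1], [2], including SAGA.* Here a call at $x\in\mathcal Y$ returns an unbiased estimate $\nu$ of $\nabla f(x)$ and updates a memory variable from $\sigma^2$ to $\sigma_+^2$. Conditionally on the past,

$$\mathbb E\|\nu-\nabla f(x^*)\|^2\le2AD_f(x,x^*)+B\sigma^2+D_1,\qquad\mathbb E\sigma_+^2\le(1-\rho)\sigma^2+2CD_f(x,x^*)+D_2,$$

with $\rho\in(0,1]$. Put $\bar A=A+BC/\rho$ and $\bar D=D_1+BD_2/\rho$. Let $g_k$ be the average of

$$b=b_k=\lceil16\bar A/\mu+2\tau/\rho+\bar D/(L\tau\delta_k)\rceil$$

consecutive calls at $y_k$. Take $p=0$ and $V_k=B\sigma^2/(L\rho b_k^2)$, where $\sigma^2$ is the memory at the start of iteration $k$.

To verify (5), write $D=D_f(y_k,x^*)$ and $Q=2CD+D_2$. Let $s_t$ be the $\mathbb E_k$-expectation of the memory after $t$ calls. Since $s_{t+1}\le(1-\rho)s_t+Q$ and $(1-\rho)^b\le e^{-2\tau}\le1-\tau$,

$$s_b+\rho\sum_{t<b}s_t\le s_0+bQ,\qquad s_b\le(1-\tau)s_0+bQ.$$

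The estimation errors are martingale differences, so the variance of $g_k$ is at most $b^{-2}\sum_{t<b}(2AD+Bs_t+D_1)$. Average the two displayed inequalities, multiply by $B/(L\rho b^2)$, and use $b_{k+1}\ge b_k$. The left side of (5) is then at most

$$(1-\tau/2)V_k+\frac{2\bar AD+\bar D}{Lb}.$$

By (3) and strong convexity, $D\le\|\nabla f(y_k)-\nabla f(x^*)\|\,\|y_k-x^*\|\le D_f(x^*,y_k)/\tau$. The choice of $b$ now gives (5). The number of calls is

$$O\Big(\big(\sqrt\kappa(1+\bar A/\mu)+1/\rho\big)\mathcal L_0+\frac{\bar D}{\mu^2\varepsilon}\Big).\tag{7}$$

Unlike (2), this is logarithmic in $1/\varepsilon$ whenever $\bar D=0$.

### B. Uniform constraint sampling (mode U)

Each mode specifies a convex penalty $\psi_\delta\ge0$ and a constant $\ell$. Within a call $\mathrm{Prox}(y,g,\delta)$ we write

$$\chi(u)=\langle g,u\rangle+L\|u-y\|^2,\qquad K_\delta=\frac{\ell^2}{\mu\delta}.$$

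Variables inside subroutines are local. Every minimization below amounts to one projection onto $\mathcal Y$.

Mode U uses

$$\psi_\delta(x)=\frac{cG^2}{\delta m}\sum_{j=1}^m(h_j(x))_+^2,\qquad\ell=\sqrt\theta\,G.$$

**Algorithm 2 (Prox in mode U).** Set $S=\lceil80\tau K_\delta\rceil$, $\beta_t=2L(S+t)$ and $z_0=y$. For $t=1,\dots,S$:

1. Set $w_t=\arg\min_{u\in\mathcal Y}\{\chi(u)+\frac{\beta_{t-1}}2\|u-z_{t-1}\|^2\}$.
2. Draw $j$ uniformly and set $\xi_t=\frac{2cG^2}\delta(h_j(w_t))_+\nabla h_j(w_t)$.
3. Set $z_t=w_t-\xi_t/\beta_t$.

Return $(\frac1S\sum_tw_t,\ z_S)$.

### C. Adaptive constraint sampling (modes F and S)

These modes use a list $\mathcal M$ of $M$ constraints, fixed before the first iteration. We enlarge $\Lambda$ if necessary so that $K\ge1$.

- **Mode F (full list).** Here $\mathcal M=[m]$, and $\Lambda$ bounds the $\ell_1$ norm of *some* multiplier.
- **Mode S (sampled list).** Here Slater's condition holds, $\Lambda$ bounds the $\ell_1$ norm of *every* multiplier, and $\mathcal M$ consists of $M=\lceil\theta\ln(80K)\rceil$ independent uniform indices.

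With $h_0\equiv0$, put

$$\psi_\delta(x)=T\ln\sum_{j\in\{0\}\cup\mathcal M}e^{2\Lambda h_j(x)/T},\qquad T=\frac\delta{\ln(M+1)},\qquad\ell=2B_h\Lambda,\qquad r=\frac T\ell.$$

This function is convex and $\ell$-Lipschitz in $x$ and nondecreasing in $\delta$. It satisfies

$$0\le\psi_\delta(x)-2\Lambda\max_{j\in\mathcal M}(h_j(x))_+\le\delta.\tag{8}$$

We sample its subgradients by rejection, as in [12]. The sampler stores the values $h_j(w^\circ)$, $j\in\mathcal M$, at a reference point $w^\circ$. Given $w$, it proceeds as follows.

1. If there is no reference point, or if $\|w-w^\circ\|>r$, it resets $w^\circ=w$. This costs $M$ queries.
2. It draws $j\in\{0\}\cup\mathcal M$ with probability proportional to $e^{2\Lambda h_j(w^\circ)/T}$, and accepts with probability $\exp(2\Lambda(h_j(w)-h_j(w^\circ))/T-1)\in[e^{-2},1]$.
3. It repeats step 2 until acceptance and returns $\xi=2\Lambda\nabla h_j(w)$.

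The accepted index has probability proportional to $e^{2\Lambda h_j(w)/T}$. Hence $\mathbb E\xi\in\partial\psi_\delta(w)$ and $\|\xi\|\le\ell$. Apart from resets, a sample costs at most $e^2$ queries in expectation.

**Algorithm 3 ($\mathrm{Slide}(w,\zeta,S)$).** Discard the reference point. Set $H_S=\sum_{t\le S}1/t$, $b_t=1/(2tH_S)$, $\beta_0=\frac12$ and $x_0=z_0=w$. For $t=1,\dots,S$:

1. Set $w_t=((t-1)x_{t-1}+z_{t-1})/t$ and sample $\xi_t$ at $w_t$.
2. Set $z_t=\arg\min_{u\in\mathcal Y}\{\frac\zeta S(\langle\xi_t,u\rangle+\chi(u))+\frac{b_t}2\|u-w\|^2+\frac{\beta_{t-1}}2\|u-z_{t-1}\|^2\}$.
3. Set $x_t=((t-1)x_{t-1}+z_t)/t$ and $\beta_t=\beta_{t-1}+b_t+2L\zeta/S$.

Return $(x_S,z_S)$.

**Algorithm 4 (Prox in modes F and S).** Set

$$W=\lceil8\tau K_\delta\rceil,\qquad q=\min\Big\{\frac12,\frac1{\tau K_\delta^{1/3}}\Big\},\qquad J=1+\Big\lceil\frac{\ln W}q\Big\rceil,$$

and $\alpha_0=0$, $x_0=z_0=y$. For $s=1,\dots,J$:

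1. Set $\alpha_s=(1-q)^{J-s}$, $a_s=\alpha_s-\alpha_{s-1}$, $q_s=a_s/\alpha_s$ and $d_s=1+(1+q_s)\alpha_{s-1}$.
2. Set $v_s=\big((1+\alpha_{s-1})z_{s-1}+q_s\alpha_{s-1}x_{s-1}\big)/d_s$.
3. With $\zeta_s=\alpha_sq_s^2/(2Ld_s)$ and $S_s=\lceil Wa_s\rceil$, set $(x_s,x_s')=\mathrm{Slide}\big((1-q_s)x_{s-1}+q_sv_s,\ \zeta_s,\ S_s\big)$.
4. Set $z_s=(x_s'-(1-q_s)x_{s-1})/q_s$.

Return $(x_J,z_J)$.

Note that $q_1=1$ and $q_s=q$ for $s\ge2$. Also $a_1\le1/W$, so $S_1=1$.

## IV. Unified convergence analysis

We first relate the penalties to problem (1).

**Lemma 4.1:** For every $v\in\mathcal N_{\mathcal X}$ there is $\lambda\ge0$, supported on the constraints active at $x^*$, such that

$$\|\lambda\|_2\le\sqrt{c/m}\,\|v\|,\qquad v\in\mathcal N_{\mathcal Y}+\sum_j\lambda_j\partial h_j(x^*).$$

In particular, some multiplier has $\|\lambda\|_1\le\sqrt c\,G$.

*Proof:* Let $\mathcal U=\{\lambda\ge0:\|\lambda\|_2\le\sqrt{c/m}\|v\|\}$. For $x\in\mathcal Y$, Assumption 2.3 gives

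$$\langle v,x-x^*\rangle\le\|v\|\,\mathrm{dist}(x,\mathcal X)\le\max_{\lambda\in\mathcal U}\sum_j\lambda_jh_j(x).$$

Since $\mathcal U$ is compact and convex, the minimax theorem yields one $\lambda\in\mathcal U$ with $\sum_j\lambda_jh_j(x)-\langle v,x-x^*\rangle\ge0$ on $\mathcal Y$. Taking $x=x^*$ gives complementarity and shows that $x^*$ minimizes this function over $\mathcal Y$. Its optimality condition is the stated inclusion. For the last claim take $v=-\nabla f(x^*)$. ■

**Lemma 4.2:** In every mode, $\psi_\delta(x^*)\le\delta$ and $\psi_{(1-\gamma)\delta}\le\psi_\delta/(1-\gamma)$. Moreover, there is $\Delta\ge0$ with $\mathbb E\Delta\le\mu\varepsilon/80$ such that

$$f(x)-f^*+\tfrac12\psi_\delta(x)+\delta+\Delta\ge\tfrac\mu4\|x-x^*\|^2\qquad\forall x\in\mathcal Y,\ \delta>0.\tag{9}$$

In modes U and F, $\Delta=0$. In mode S, $\Delta$ is a function of $\mathcal M$.

*Proof:* The first two claims follow from the definitions and (8).

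In mode U, optimality of $x^*$ gives $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2-G\,\mathrm{dist}(x,\mathcal X)$. Young's inequality and Assumption 2.3 give $G\,\mathrm{dist}(x,\mathcal X)\le\delta+\psi_\delta(x)/4$, and (9) follows.

In mode F, a multiplier with $\|\lambda\|_1\le\Lambda$ satisfies $f(x)+\sum_j\lambda_jh_j(x)\ge f^*+\frac\mu2\|x-x^*\|^2$. Now use (8).

In mode S, restrict all functions to the affine hull of $\mathcal Y$. This preserves the assumptions and the set of multipliers. By Slater's condition $\mathcal X$ then has interior points, so the closed convex cone $\mathcal N_{\mathcal X}$ contains no line. Every element of such a cone is a finite sum of vectors on extreme rays [20, §18]. Hence

$$-\nabla f(x^*)=v_0+\sum_{i\ge1}v_i,$$

where $v_0\in\mathcal N_{\mathcal Y}$, and each $v_i$ with $i\ge1$ spans an extreme ray of $\mathcal N_{\mathcal X}$ and is not in $\mathcal N_{\mathcal Y}$. Fix this decomposition independently of $\mathcal M$.

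Let $I_i$ be the set of active $j$ with $v_i\in\mathbb R_+\partial h_j(x^*)$. Apply Lemma 4.1 to $v_i$. Every term in the resulting sum lies in $\mathcal N_{\mathcal X}$, so by extremality it is a nonnegative multiple of $v_i$. Thus the term in $\mathcal N_{\mathcal Y}$ vanishes, and every nonzero term has its index in $I_i$. Consequently

$$\|v_i\|\le B_h\sum_{j\in I_i}\lambda_j\le\sqrt{\theta|I_i|/m}\;\|v_i\|.$$

So $|I_i|\ge m/\theta$, and $\mathcal M$ misses $I_i$ with probability at most $e^{-M/\theta}$.

Choose $j(i)\in I_i$, taking it in $\mathcal M$ whenever possible, and choose $t_i>0$ with $v_i\in t_i\partial h_{j(i)}(x^*)$. Collecting the $t_i$ by constraint gives a multiplier. Therefore $\sum_{i\ge1}t_i\le\Lambda$ and $\sum_{i\ge1}\|v_i\|\le B_h\Lambda$.

Let $\bar v$ be the sum of those $v_i$ for which $\mathcal M$ misses $I_i$. Since $\langle v_i,x-x^*\rangle\le t_ih_{j(i)}(x)$, for $x\in\mathcal Y$ we have

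$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2-\Lambda\max_{j\in\mathcal M}(h_j(x))_+-\|\bar v\|\,\|x-x^*\|.$$

This gives (9) with $\Delta=\|\bar v\|^2/\mu$. Finally,

$$\mathbb E\Delta\le\frac{B_h\Lambda}\mu\,\mathbb E\|\bar v\|\le\frac{B_h^2\Lambda^2}\mu e^{-M/\theta}\le\frac{\mu\varepsilon}{80}.\qquad■$$

The next inequality keeps the length of the query path on its left side. That term will pay for the resets.

**Lemma 4.3:** Let $\varphi=\psi_\delta+\chi$, let $(x,x')=\mathrm{Slide}(w,\zeta,S)$, and let $P=\sum_{t<S}\|w_{t+1}-w_t\|$. For every fixed $u\in\mathcal Y$,

$$\mathbb E\Big[\varphi(x)-\varphi(u)+\Big(\frac1{2\zeta}+L\Big)\|x'-u\|^2+\frac{P^2}{64H_S^2\zeta}\Big]\le\frac{\|w-u\|^2}{2\zeta}+\frac{4\zeta\ell^2}S.$$

The call makes at most $1+P^2/r^2$ resets.

*Proof:* We have $t(x_t-w_t)=z_t-z_{t-1}$ and $tw_t-(t-1)x_{t-1}=z_{t-1}$. Lipschitz continuity, convexity and unbiasedness give

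$$\begin{aligned}\mathbb E[t\psi_\delta(x_t)-(t-1)\psi_\delta(x_{t-1})-\psi_\delta(u)]&\le\mathbb E[\langle\xi_t,z_{t-1}-u\rangle+\ell\|z_t-z_{t-1}\|]\\&\le\mathbb E[\langle\xi_t,z_t-u\rangle+2\ell\|z_t-z_{t-1}\|].\end{aligned}$$

The function minimized by $z_t$ is $\beta_t$-strongly convex, and $\beta_{t-1}\ge\frac12$. Hence

$$\begin{aligned}&\tfrac\zeta S\big(\langle\xi_t,z_t-u\rangle+\chi(z_t)-\chi(u)\big)+\tfrac{b_t}2\|z_t-w\|^2+\tfrac14\|z_t-z_{t-1}\|^2+\tfrac{\beta_t}2\|z_t-u\|^2\\&\qquad\le\tfrac{b_t}2\|w-u\|^2+\tfrac{\beta_{t-1}}2\|z_{t-1}-u\|^2.\end{aligned}$$

Add $\zeta/S$ times the first inequality, use $2\zeta\ell a/S-a^2/4\le4\zeta^2\ell^2/S^2$, and sum over $t$. Since $\sum_tb_t=\frac12$, $\beta_S=1+2L\zeta$ and $\chi(x_S)\le\frac1S\sum_t\chi(z_t)$, we obtain

$$\mathbb E\Big[\zeta(\varphi(x)-\varphi(u))+\frac{1+2L\zeta}2\|x'-u\|^2+\frac1{4H_S}\sum_t\frac{\|z_t-w\|^2}t\Big]\le\frac{\|w-u\|^2}2+\frac{4\zeta^2\ell^2}S.$$

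It remains to bound $P$. For $i\ge1$, the coefficient of $z_i-w$ in $w_t-w$ is $0$ for $t\le i$, is $2/(i+1)$ for $t=i+1$, and is $1/t$ afterwards. Its total variation in $t$ is at most $4/i$. By the Cauchy–Schwarz inequality,

$$P^2\le16\Big(\sum_i\frac{\|z_i-w\|}i\Big)^2\le16H_S\sum_i\frac{\|z_i-w\|^2}i.$$

Dividing the previous estimate by $\zeta$ proves the inequality. Each reset after the first uses up more than $r$ of the path length, so there are at most $1+\lfloor P/r\rfloor\le1+P^2/r^2$ resets. ■

Both versions of Prox satisfy the same inequality.

**Lemma 4.4:** Let $(x,x')=\mathrm{Prox}(y,g,\delta)$. There is a random variable $Z\ge0$ such that, for every fixed $u\in\mathcal Y$,

$$\mathbb E\big[(1-\gamma)\psi_\delta(x)+\chi(x)+2L\|x'-u\|^2+Z\big]\le\psi_\delta(u)+\chi(u)+L\|y-u\|^2+\tau\delta.\tag{10}$$

In modes F and S, with $H=1+\ln W$, the expected number of queries is at most

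$$e^2(W+J)+MJ+128MH^2\ln^2(M+1)\,K_\delta^{1/3}\,\frac{\mathbb EZ}\delta.\tag{11}$$

*Proof:* In mode U, strong convexity gives

$$\chi(w_t)-\chi(u)+\tfrac{\beta_t}2\|w_t-u\|^2\le\tfrac{\beta_{t-1}}2\|z_{t-1}-u\|^2.$$

Conditionally on the past, $\mathbb E\xi_t\in\partial\psi_\delta(w_t)$ and $\mathbb E\|\xi_t\|^2\le4\ell^2\psi_\delta(w_t)/\delta$. Since $\beta_t\ge2LS$ and $\ell^2/(LS\delta)\le\gamma$, the same conditional expectation satisfies

$$\tfrac{\beta_t}2\mathbb E\|z_t-u\|^2\le\tfrac{\beta_t}2\|w_t-u\|^2+\psi_\delta(u)-(1-\gamma)\psi_\delta(w_t).$$

Add the two inequalities, average over $t$ and use convexity. This proves (10) with $Z=0$.

In modes F and S, apply Lemma 4.3 to call $s$, conditionally on the past, with comparison point $u_s=(1-q_s)x_{s-1}+q_su$. Multiply by $\alpha_s$. The center of that call differs from $u_s$ by $q_s(v_s-u)$, and $x_s'-u_s=q_s(z_s-u)$. The coefficients satisfy

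$$\frac{\alpha_sq_s^2}{2\zeta_s}=Ld_s,\qquad d_s+\alpha_sq_s^2=1+\alpha_s,\qquad\frac{4\alpha_s\zeta_s\ell^2}{S_s}\le\frac{2a_s\ell^2}{LW}\le a_s\tau\delta.$$

The $2L$-strong convexity of $\varphi$ and the convexity of the squared norm give

$$\begin{aligned}\alpha_s\varphi(u_s)&\le\alpha_{s-1}\varphi(x_{s-1})+a_s\varphi(u)-Lq_s\alpha_{s-1}\|x_{s-1}-u\|^2,\\Ld_s\|v_s-u\|^2&\le L(1+\alpha_{s-1})\|z_{s-1}-u\|^2+Lq_s\alpha_{s-1}\|x_{s-1}-u\|^2.\end{aligned}$$

Let $P_s$ be the path length of call $s$. We have $P_1=0$ because $S_1=1$. Also $H_{S_s}\le H$ and $d_s\ge1$. Thus $E_s=\alpha_s(\varphi(x_s)-\varphi(u))+L(1+\alpha_s)\|z_s-u\|^2$ satisfies

$$\mathbb E\Big[E_s+\frac{LP_s^2}{32H^2q^2}\Big]\le\mathbb E[E_{s-1}]+a_s\tau\delta.$$

Summing, with $\alpha_0=0$, $\alpha_J=1$ and $\psi_\delta\ge0$, proves (10) with $Z=L\sum_sP_s^2/(32H^2q^2)$.

There are at most $W+J$ samples and at most $J+\sum_sP_s^2/r^2$ resets. By (4),

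$$\sum_s\frac{P_s^2}{r^2}=128H^2\ln^2(M+1)\,q^2\tau^2K_\delta\,\frac Z\delta.$$

Since $q^2\tau^2K_\delta\le K_\delta^{1/3}$, this gives (11). ■

We now turn to the outer loop. Choose

$$\delta_0\ge\mu\varepsilon+V_0+(G+\ell)R+LR^2.\tag{12}$$

Write $\psi_k=\psi_{\delta_k}$, let $Z_k$ be the variable $Z$ of iteration $k$, and define

$$\Gamma_k(x)=f(x)-f^*+\psi_k(x)+\delta_k+\Delta,\qquad\Phi_k=\Gamma_k(x_k)+\Gamma_k(\omega_k)+\tfrac\mu2\|z_k-x^*\|^2+V_k.$$

**Lemma 4.5:** We have $\mathbb E\Phi_k\le20\delta_k$ for all $k\le\bar k$, and $\sum_{k<\bar k}\mathbb EZ_k/\delta_k\le20+5\tau\bar k$.

*Proof:* By (9), $\Gamma_k\ge\psi_k/2\ge0$ on $\mathcal Y$. Lemma 4.2 then gives $\Gamma_{k+1}\le\frac{1+\gamma}{1-\gamma}\Gamma_k$, so on $\mathcal Y$

$$\Gamma_k\ge\Gamma_k-\gamma\psi_k\ge(1-2\gamma)\Gamma_k\ge(1-4\gamma)\Gamma_{k+1}.\tag{13}$$

Smoothness and Young's inequality yield

$$f(x_{k+1})\le f(y_k)+\langle g_k,x_{k+1}-y_k\rangle+L\|x_{k+1}-y_k\|^2+\frac{\|g_k-\nabla f(y_k)\|^2}{2L}.$$

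Combine this with (10) at $u=\bar x_k+\tau x^*\in\mathcal Y$, a point determined before $g_k$ is drawn:

$$\begin{aligned}&\mathbb E_k\big[f(x_{k+1})+(1-\gamma)\psi_k(x_{k+1})+2L\|x_{k+1}'-u\|^2+Z_k\big]\\&\quad\le f(y_k)+\langle\nabla f(y_k),u-y_k\rangle+\psi_k(u)+2L\|y_k-u\|^2+\frac{\mathbb E_k\|g_k-\nabla f(y_k)\|^2}{2L}+\tau\delta_k.\end{aligned}$$

The first two terms on the right are at most

$$(1-\tau-p)f(x_k)+p\big(f(\omega_k)-D_f(\omega_k,y_k)\big)+\tau\big(f^*-D_f(x^*,y_k)\big).$$

We have $2L\tau^2=\mu/2$ and $y_k-u=\tau\big((1-\frac\tau2)z_k+\frac\tau2y_k-x^*\big)$. Therefore

$$\begin{aligned}2L\|x_{k+1}'-u\|^2&\ge\tfrac\mu2\|z_{k+1}-x^*\|^2,\\2L\|y_k-u\|^2&\le(1-\tfrac\tau2)\tfrac\mu2\|z_k-x^*\|^2+\tfrac\tau2D_f(x^*,y_k).\end{aligned}$$

Insert these bounds, use convexity of $\psi_k$, and add (5). All Bregman terms cancel, leaving

$$\begin{aligned}&\mathbb E_k\big[(\Gamma_k-\gamma\psi_k)(x_{k+1})+\tfrac\mu2\|z_{k+1}-x^*\|^2+V_{k+1}+Z_k\big]\\&\quad\le(1-\tau-p)\Gamma_k(x_k)+p\Gamma_k(\omega_k)+\tau\Gamma_k(x^*)+(1-\tfrac\tau2)\big(\tfrac\mu2\|z_k-x^*\|^2+V_k\big)+2\tau\delta_k.\end{aligned}$$

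Add the identity $\mathbb E_k\Gamma_k(\omega_{k+1})=(p+\frac\tau2)\Gamma_k(x_k)+(1-p-\frac\tau2)\Gamma_k(\omega_k)$. For $k<\bar k$, Lemma 4.2 gives $\mathbb E\Gamma_k(x^*)\le3\delta_k$. Put $\phi_k=\mathbb E\Phi_k/\delta_k$. By (13) and $(1-4\gamma)(1-\gamma)\ge1-\tau/4$,

$$\Big(1-\frac\tau4\Big)\phi_{k+1}+\frac{\mathbb EZ_k}{\delta_k}\le\Big(1-\frac\tau2\Big)\phi_k+5\tau.\tag{14}$$

From (12) and $h_j(x_0)\le B_hR$ we get $f(x_0)-f^*\le\delta_0$ and $\psi_0(x_0)\le2\delta_0$. Hence $\phi_0\le12$. Induction in (14) gives $\phi_k\le20$, and summing (14) gives the second claim. ■

**Theorem 4.6:** Let Assumptions 2.1–2.3 hold. Run U-ACS with any estimator satisfying Assumption 2.4 and with $\delta_0$ as in (12). In each of the three modes,

$$\mathbb E\|\hat x-x^*\|^2\le\varepsilon,\qquad\mathbb E\,\mathrm{dist}^2(\hat x,\mathcal X)\le\varepsilon\,e^{-t_f/\theta}.$$

With loopless SVRG, the expected number of component gradients is $O((N+\sqrt{N\kappa})\mathcal L_0)$. For a general estimator from [1], the number of calls is (7).

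Besides the $t_f$ final queries, the expected number of constraint queries is

$$O\Big(\frac{\theta G^2}{\mu^2\varepsilon}+\sqrt\kappa\,\mathcal L_0\Big)\quad\text{in mode U},$$

$$O\big(K+MK^{1/3}\mathcal L^5+M\sqrt\kappa\,\mathcal L^2\big)\quad\text{in modes F and S}.$$

Here $\mathcal L=\mathcal L_0+\ln((M+1)K)$, with $M=m$ in mode F and $M=\lceil\theta\ln(80K)\rceil$ in mode S.

*Proof:* By (9) and Lemma 4.5, $\mathbb E\|x_{\bar k}-x^*\|^2\le80\delta_{\bar k}/\mu\le\varepsilon$.

For $u\in\mathcal X$, the subgradient inequality shows that a Polyak step from $x$ to $x^+$ satisfies

$$\|x^+-u\|^2\le\|x-u\|^2-(h_j(x))_+^2/B_h^2.$$

With $u=x^*$, the error does not increase. With $u=\Pi_{\mathcal X}(x)$, Assumption 2.3 shows that the expected squared distance to $\mathcal X$ contracts by the factor $1-1/\theta$, as in [3], [5]. This proves both error bounds.

The gradient counts were derived in Section III-A. In mode U, the query count $\sum_{k<\bar k}\lceil80\tau K_{\delta_k}\rceil$ is bounded by (4).

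In modes F and S, $K_{\delta_k}\le320K$ for $k<\bar k$. Hence $H=O(\mathcal L)$ and $J=O((1+\tau K^{1/3})\mathcal L)$ in every call. By (4), the values of $W$ sum to $O(K+\bar k)$, and the values of $J$ sum to $O((\sqrt\kappa+K^{1/3})\mathcal L^2)$. Lemma 4.5 gives $\sum_k\mathbb EZ_k/\delta_k=O(\mathcal L_0)$. Summing (11) completes the proof. ■

The gradient count (6) is optimal up to the logarithm even without constraints [21]. We next examine the constraint counts.

## V. Lower bounds

Fix $m,\theta,B_h,\Lambda,\mu$. Let $\mathcal P$ be the class of problems (1), in all dimensions, such that:

- $N=1$, $L=\mu$ and $\mathcal Y=\mathbb R^n$;
- Assumptions 2.1–2.3 and Slater's condition hold;
- every multiplier has $\|\lambda\|_1\le\Lambda$;
- $\max\{\|\nabla f(x^*)\|,\mu\|x^*\|\}\le B_h\Lambda$.

The algorithm knows $f$ and may query any point. The oracle returns the subgradient of least norm. The proof adapts the random rotation and hidden chain arguments of [11], [21].

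**Theorem 5.1:** Let $\theta\ge10$ and $K\ge3000$. Suppose a randomized algorithm guarantees $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on $\mathcal P$. Then on some instance its expected number of constraint queries is

$$\Omega\big(K+\min\{m,\theta\}K^{1/3}\big).$$

If every query index is drawn uniformly and independently of the past, as in U-SGP, the bound becomes $\Omega(\min\{m,\theta\}K)$.

*Proof:* After rescaling the variable, the objective and the constraints, assume $\mu=\Lambda=1$ and $B_h=\sqrt5$. Then $\varepsilon=5/K$.

*Instances.* Put $M=\min\{m,\lfloor\theta/10\rfloor\}$ and split $[m]$ into $M$ groups, each of size at least $m/(2M)$. Let $T$ be even and let $v_1,\dots,v_T\in\mathbb R^d$ be uniformly random orthonormal vectors. With $b_i=(2T-i)s$, define two families of affine pieces.

- *Flat:* $s=1/(2T^2)$ and $l_i(x)=b_i-\langle v_i,x\rangle$.
- *Chain:* $s=1/(2T^3)$, $l_1(x)=b_1-\langle v_1,x\rangle$, and $l_i(x)=\langle v_{i-1}-v_i,x\rangle-s$ for $i\ge2$.

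We assign pieces to groups in one of three ways.

- (I) Every group holds all flat pieces. Put $M'=1$.
- (II) Each chain piece is held by one independently and uniformly chosen group. Put $M'=M$.
- (III) A single smallest group holds all flat pieces. Put $M'=M$. This case is used only for uniformly sampling algorithms.

In the variables $(x,t)\in\mathbb R^{d+1}$, let

$$f(x,t)=\tfrac12\|x\|^2+\tfrac12(t+1)^2,\qquad h_j(x,t)=\max\{0,\ 2\|x\|-2,\ l_i(x):\text{the group of }j\text{ holds }i\}-t.$$

The constraints are $\sqrt5$-Lipschitz and satisfy Slater's condition. Raising $t$ by $\max_j(h_j)_+$ restores feasibility, and this maximum is attained on a whole group. So Assumption 2.3 holds with $c=2M\le\theta/5$.

Let $x^\star=\sum_ib_iv_i$. Then $\|x^\star\|\le1$ and all pieces vanish at $x^\star$, so $(x^\star,0)$ is feasible. Take $\pi_i=b_i$ for flat pieces and $\pi_i=\sum_{i'\ge i}b_{i'}$ for chain pieces. In both cases

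$$\sum_i\pi_i\le1,\qquad\sum_i\pi_il_i(x)=-\langle x^\star,x-x^\star\rangle.$$

A feasible point has $t\ge0$ and $t\ge l_i(x)$ for all $i$, so $\langle x^\star,x-x^\star\rangle+t\ge0$. This is the optimality condition for $(x^\star,0)$. Stationarity in $t$ forces every multiplier to have $\|\lambda\|_1=1$. Hence the instances belong to $\mathcal P$.

*A simulated oracle.* Keep a counter $\nu$, initially $0$. If the queried constraint holds piece $\nu+1$, increase $\nu$ by one. Then answer with all pieces $i>\nu$ omitted. Run the algorithm against this oracle for at most $n_0=\lfloor TM'/64\rfloor$ queries. We may assume that the $x$-part of its output lies in the unit ball.

Points generated while $\nu<i$ depend only on the algorithm's randomness, the assignment, and $v_1,\dots,v_{i-1}$. For such a point with $\|x\|\le6$, Chebyshev's inequality gives

$$\mathbb P(|\langle v_i,x\rangle|\ge s/2)\le\frac{144}{s^2(d-T)}.$$

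For large $d$, a union bound shows that the following event $\mathcal E$ has probability at least $7/8$: every query or output with $\|x\|\le6$ has $|\langle v_i,x\rangle|<s/2$ for all $i$ exceeding the counter at the time it was generated.

On $\mathcal E$ the simulated answers equal the true ones. Indeed, if $\|x\|>6$, then $l_i(x)\le1+\sqrt2\|x\|<2\|x\|-2$ for all $i$. If $\|x\|\le6$ and the counter before the query is $\nu$, every omitted piece of the queried constraint has index $i\ge\nu+2$. Such a chain piece is negative. Such a flat piece is strictly below $l_{\nu+1}(x)$, which is included. So the true and truncated functions agree near the query.

*Speed of the counter.* Let $w_i$ be the number of queries needed to move the counter from $i-1$ to $i$, with $w_i=\infty$ if this never happens. We claim that $\mathbb P(w_i\le M'/16)\le1/16$.

In case (I) this holds because $w_i\ge1$. In case (II), the group holding piece $i$ is uniform and has no influence on the simulation until it is hit with the counter at $i-1$. In case (III), each query hits the relevant group with probability at most $1/M$.

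By Markov's inequality, with probability at least $7/8$ more than $T/4$ of $w_1,\dots,w_{T/2}$ exceed $M'/16$. The counter then stays below $T/2$ during all $n_0$ queries.

*Conclusion.* Suppose the expected number of queries is at most $TM'/256$ on every instance. The true run then stops within $n_0$ queries with probability at least $3/4$. With probability at least $1/2$ all three events occur, and the squared error is at least

$$\sum_{i>T/2}(b_i-s/2)^2\ge\frac{T^3s^2}8=\frac1{32T^a},$$

where $a=1$ for flat pieces and $a=3$ for chain pieces. Take the largest even $T$ with $64T^a<K/5$; it is at least $2$ because $K\ge3000$. The expected squared error then exceeds $\varepsilon$ on some instance, a contradiction.

Cases (I), (II) and (III) give $\Omega(K)$, $\Omega(MK^{1/3})$ and $\Omega(MK)$, respectively. ■

These instances are admissible for every $L\ge\mu$. So, under the hypotheses of mode S and for $K\ge\kappa^{3/2}$, the better of modes F and S is optimal up to logarithms in the term $\min\{m,\theta\}K^{1/3}$, and its leading term $K$ is optimal up to an absolute constant. The last part of Theorem 5.1 shows that no choice of estimator or stepsizes lets U-SGP attain these bounds.

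## VI. Conclusions

For problem (1) with nonsmooth constraints, the objective can be accessed as rarely as in unconstrained accelerated variance reduction. In the same run, the constraint cost $\min\{m,\theta\}K$ of uniform sampling falls to $O(K)+\tilde O(\min\{m,\theta\}(K^{1/3}+\sqrt\kappa))$, and a short final phase makes the infeasibility exponentially small.

Unlike U-SGP, the method needs bounds on $c$, $G$, $R$ and, in the adaptive modes, on $B_h$ and $\Lambda$. We have not optimized its constants or tested it numerically. We leave open whether mode S can dispense with Slater's condition, and whether the term $M\sqrt\kappa$, which matters only for $K<\kappa^{3/2}$, can be removed.

## References

[1] N. K. Singh and I. Necoara, "Unified analysis of stochastic gradient projection methods for convex optimization with functional constraints", *European Control Conference*, 2024.

[2] E. Gorbunov, F. Hanzely and P. Richtárik, "A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent", *AISTATS*, 2020.

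[3] A. Nedić, "Random algorithms for convex minimization problems", *Mathematical Programming*, 129: 225–253, 2011.

[4] I. Necoara and N. K. Singh, "Stochastic subgradient for composite convex optimization with functional constraints", *JMLR*, 23(265): 1–35, 2022.

[5] A. Chakraborty and A. Nedić, "Randomized feasibility methods for constrained optimization with adaptive step sizes", *ICML*, 2026; arXiv:2601.20076.

[6] V. Rajoriya, P. P. Pradhan and K. Rajawat, "Hinge-proximal stochastic gradient methods for convex optimization with functional constraints", arXiv:2512.13017, 2025.

[7] Z. Lu and Y. Xiao, "An inexact stochastic variance-reduced gradient method for constrained convex finite-sum optimization", arXiv:2611.23221, 2026.

[8] Y. Gharehmohammadlou and D. Boob, "Variance-reduced first-order methods for finite-sum function constrained convex optimization", arXiv:2611.00317, 2026.

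[9] A. Cotter, M. Gupta and J. Pfeifer, "A light touch for heavily constrained SGD", *COLT*, 2016.

[10] E. Müller, N. Dimitrieski, M.-A. Belabbas and C. Ebenbauer, "Adaptive constraint sampling for stochastic gradient methods in constrained optimization", arXiv:2611.17076, 2026.

[11] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Thinking inside the ball: Near-optimal minimization of the maximal loss", *COLT*, 2021.

[12] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, "Stochastic bias-reduced gradient methods", *NeurIPS*, 2021.

[13] G. Lan, "Gradient sliding for composite optimization", *Mathematical Programming*, 159, 2016.

[14] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization", arXiv:1609.04905, 2016.

[15] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods", *STOC*, 2017.

[16] D. Kovalev, S. Horváth and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop", *ALT*, 2020.

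[17] O. Güler, "New proximal point algorithms for convex minimization", *SIAM J. Optimization*, 2(4), 1992.

[18] G. Lan, "An optimal method for stochastic composite optimization", *Mathematical Programming*, 133, 2012.

[19] K. Mishchenko and P. Richtárik, "A stochastic penalty model for convex and nonconvex optimization with big constraints", arXiv:1810.13387, 2018.

[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", *NeurIPS*, 2016.
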